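# SUBTRACT THE DITHER TWICE: REMOVING THE OUTPUT-ROUNDING BIAS OF FLASHATTENTION WITH NO EXTRA MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The backward pass of FlashAttention reads a rounded attention output, and the resulting gradient bias inflates attention logits under Muon. Exact remedies so far store more data or perform more matrix products. We show that neither is necessary. First, we round the output stochastically, regenerate the dither in the backward pass, and subtract it *twice*. Given the entire forward pass, the expected gradient then equals the gradient obtained from an FP32 copy of the output, for every depth, loss and floating-point format. Second, we prove that this rule is optimal. In units of the grid spacing, the forward and backward mean squared errors $F$ and $B$ of any such entrywise scheme satisfy $1/F+1/B\le 12$. Our rule attains equality, and it has the least worst-case backward error among schemes that round to a neighbouring grid point. Finally, we show that one stored copy can make the backward error fully *independent* of the stochastically rounded forward value. The attainable error laws are exactly those with a 1-Lipschitz log-density, so Laplace noise is optimal and Gaussian noise is impossible. All results are theoretical.

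## 1 INTRODUCTION

A recent study [1] traces the excess attention-logit growth of Muon training mainly to one rounding. FlashAttention (FA) [2] saves its output in BF16 and reads that copy in the backward pass. The resulting query and key gradient errors are nearly rank one and keep their sign, and in a retrieval model such errors produce quadratic logit growth. The remedies in [1], `O16` and `O32`, save a second, more precise copy. They add 5.9% and 11.7% to peak memory in a kernel benchmark, and are presented as points on a trade-off between cost and logit control.

Xie et al. [3] show that the second copy need not be more precise. It only has to be correct on average once the forward pass is fixed, and an independent stochastic rounding achieves this. That rounding must still be stored or recomputed. Chen et al. [4] avoid extra storage by adding matrix products and a second pass. Some such cost looks unavoidable, because fixing the forward pass also fixes the stored copy and its error. We ask whether it is:

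1. *Can the backward pass recover the `O32` gradient on average using only the copy that the next layer consumed?*
2. *How much accuracy must be given up to do so?*
3. *Can one copy make the backward error independent of the forward pass?*

The answer to the first question is yes. Stochastic rounding adds a uniform dither $w$ to a number $o$ and rounds to the nearest grid point $Z$. The network sees $Z$, which reveals only part of the randomness in $w$, and the backward pass can regenerate $w$ from a seed. We prove that
$$\mathbb E[\,Z-2w\mid Z\,]=o .$$
Classical subtractive dither uses $Z-w$ and leaves exactly half of the conditional bias. We extend the identity to floating-point grids and to whole networks. As a consequence, the error signs that [1] finds persistent become independent fair coin flips, under any optimizer.

For the second question, we prove that the two passes share one budget: their inverse mean squared errors sum to at most that of rounding to nearest. Our rule divides the budget equally and wastes none of it. Its average backward error equals that of storing a second independent rounding.

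For the third question, we characterize the additive noise laws that one copy can deliver independently of its own value. This yields a single-copy scheme whose whole training run has the same law as an `O32` run with small independent noise added to the FP32 copy.

In short, the forward rounding must be randomized, but no further bits need to be stored.

## 2 PRELIMINARIES

**The FA backward pass** uses the attention output $O=PV$ only to form the row correction $D=\mathrm{rowsum}(\mathrm dO\circ O)$ in $\mathrm dS=P\circ(\mathrm dP-D\mathbf 1^\top)$. Let $Z$ be the rounded output passed to the next layer, and let $Y$ be the value that the backward pass reads in place of $O$. Standard FA has $Y=Z$, and `O32` has $Y=O$. At a fixed incoming gradient $\mathrm dO$, reading $Y$ changes the query and key gradients by [1, Proposition 1]
$$\Delta G_Q=-\tau\sum_{i,j}\delta_iP_{ij}\,k_jx_i^\top,\qquad \Delta G_K=-\tau\sum_{i,j}\delta_iP_{ij}\,q_ix_j^\top,\qquad \delta_i=\langle \mathrm dO_i,\,Y_i-O_i\rangle. \tag{1}$$
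Here $x_i,q_i,k_i$ are the inputs, queries and keys, and $\tau$ is the attention scale. Rotary embeddings insert rotations that do not affect our arguments. We treat FP32 arithmetic as exact, exclude overflow, and pass gradients through rounding unchanged. Every comparison with `O32` uses the same forward rounding on both sides.

**Single-copy schemes** act on each entry $o$ of $O$. Fix a discrete grid $\dots<z_j<z_{j+1}<\dots$. A scheme consists of a random seed $\omega$, whose law does not depend on $o$, and two measurable maps
$$Z=\mathrm{enc}(o,\omega)\in\{z_j\},\qquad Y=\mathrm{dec}(Z,\omega)\in\mathbb R,$$
with $\mathbb E|Y|<\infty$ for every $o$. Seeds are independent across entries, layers and steps. In an implementation they are regenerated from a pseudorandom generator, as FA already does for dropout [2], so only $Z$ is stored.

A scheme is *conditionally unbiased* if $\mathbb E[Y\mid Z]=o$ for every $o$. This is the entrywise form of the requirement in [3]. It is *faithful* if $Z$ is always one of the two neighbours of $o$, with $Z=o$ on the grid. For $o\in[z_j,z_{j+1})$, write $t=(o-z_j)/(z_{j+1}-z_j)$. *Stochastic rounding* (SR) returns $z_{j+1}$ with probability $t$ and $z_j$ otherwise.

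**Muon** [5], without momentum or weight decay, updates $W\leftarrow W-\eta\,\mathrm{NS5}(G)$. For unit vectors $u,v$ and real $c$, we have $\mathrm{NS5}(c\,uv^\top)=\psi_5\big(c/(|c|+\varepsilon_{\rm NS})\big)uv^\top$. The polynomial $\psi_5$ is odd, and $0<\psi_5\le1.203$ on $(0,1]$ [1, Lemma 4].

Appendix A discusses further related work.

## 3 REMOVING THE BIAS WITH ONE COPY

### 3.1 Dither Reflection

Take the grid $\mathbb Z$ and a seed $U\sim\mathrm{Unif}(0,1)$. Round up when $U<t$, and decode
$$Y=Z+2U-1. \tag{2}$$
With the dither $w=\tfrac12-U$, the value $Z$ is the integer nearest to $o+w$, and $Y=Z-2w$. Thus $Y$ is the mirror image of $Z$ about the subtractive-dither estimate $Z-w$. We call the rule *dither reflection*.

On a floating-point grid, the two cells adjacent to a power of two can have different widths, and the decoder does not know which one contained $o$. We resolve this by correcting for both. Call a maximal sequence of consecutive cells of equal width a *run*. Give each run $r$, with cell width $h_r$, a uniform variable $U_r$, with adjacent runs independent. Two variables used alternately suffice. In run $r$, round up when $U_r<t$, and decode
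$$Y=Z+\sum_{r\,\ni\,Z}h_r(2U_r-1). \tag{3}$$
The sum has two terms when $Z$ separates two runs, and one term otherwise.

**Proposition 1** (Conditional symmetry)**.** *On any grid and for every $o$, dither reflection produces an SR value $Z$, and the law of $Y-o$ given $Z$ is symmetric about zero. On the grid $\mathbb Z$,*
$$\mathbb E(Z-o)^2=t(1-t),\qquad \mathbb E(Y-o)^2=\tfrac13-t(1-t). \tag{4}$$
*For FP32 inputs and BF16 storage, the first statement holds exactly with 16 random bits per uniform variable.*

The proof is in Appendix B.1. On $\mathbb Z$, it follows that $\mathbb E[w\mid Z]=(Z-o)/2$, which gives the comparison in Table 1.

**Table 1:** Backward reads after an SR forward pass on $\mathbb Z$. The last column is averaged over $o$.

| Backward read $Y$ | Extra storage | $\mathbb E[Y-o\mid Z]$ | Mean squared error |
|---|---|---|---|
| $Z$ (reuse) | none | $Z-o$ | $1/6$ |
| $Z-w$ (subtractive dither) | none | $(Z-o)/2$ | $1/12$ |
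| $o$ (`O32` [1]) | second tensor | $0$ | $0$ |
| Independent SR [3] | second tensor | $0$ | $1/6$ |
| $Z-2w$ (dither reflection) | **none** | $\mathbf 0$ | $1/6$ |

### 3.2 Gradients of a Whole Network

Consider any feedforward computation with finitely many attention layers, each using dither reflection. The *forward pass* comprises the parameters, the batch, any dropout masks, and all activations. It does not include the rounding seeds. Let $G$ be the computed parameter gradient, and let $G^{\rm O32}$ be the gradient from the same forward pass with $Y=O$ in every layer.

**Theorem 1.** *For any architecture, loss, batch size and optimizer, the following hold.*

*(i)* ***Exact mean.*** *At every step, $\mathbb E[\,G\mid\text{forward pass and past steps}\,]=G^{\rm O32}$.*

*(ii)* ***No persistent sign.*** *Fix a head. At step $n$, let $\gamma_n=\langle\Delta G_Q,E_n\rangle_F$, where $\Delta G_Q$ is given by (1) with the $\mathrm dO$ that actually arrives, and $E_n$ is any matrix determined by the forward pass and past steps. Assign a fair random sign when $\gamma_n=0$. Then the signs of $\gamma_1,\gamma_2,\dots$ are independent fair coin flips. The same holds for $\Delta G_K$.*

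The proof is in Appendix B.2. Taking $E_n$ to be the outer product of the mean key and mean input directions gives the statistic whose persistent sign underlies Observation 2 of [1].

### 3.3 Consequences for Logit Growth Under Muon

To isolate the common-mode lift of [1], consider a *common-mode head*. It has one query and no positional encoding. All tokens have the same unit query–key input $\overline x$, the values are fixed, and the loss is a smooth function $\ell(Z)$. Only $W_Q$ and $W_K$ are trained, by Muon. At step $n$, every logit equals $L_n=q_n^\top k_n$, where $q_n=W_{Q,n}\overline x$ and $k_n=W_{K,n}\overline x$. The `O32` gradients vanish, so any movement of $L_n$ comes from the backward read.

**Proposition 2** (Common-mode dynamics)**.**

*(i) Suppose Muon receives gradients averaged over the seeds. A conditionally unbiased scheme keeps $L_n=L_0$ in every common-mode head. For every other single-copy scheme, there are a head and an initialization with $L_n\sim\psi_5(1)^2\eta^2n^2$.*

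*(ii) Suppose Muon receives sampled gradients, with any batch size. Dither reflection gives*
$$\mathbb E|L_n|\le\tfrac12\big(\|q_0\|^2+\|k_0\|^2\big)+1.45\,\eta^2n .$$

The proof is in Appendix B.3. The quadratic growth in (i) is the mechanism of [1, Theorem 1(iii)]. Its role here is to show that conditional unbiasedness is necessary for a guarantee that covers all losses.

## 4 THE PRICE OF A SINGLE COPY

We now use the grid $\mathbb Z$, so errors are measured in units of the spacing. Define
$$F=\limsup_{R\to\infty}\frac1R\int_0^R\mathbb E(Z-o)^2\,\mathrm do,\qquad B=\limsup_{R\to\infty}\frac1R\int_0^R\mathbb E(Y-o)^2\,\mathrm do,$$
and let $B_{\max}=\sup_o\mathbb E(Y-o)^2$. Rounding to nearest has $F=1/12$, and SR has $F=1/6$. The lower bounds below allow seeds of unlimited size.

**Theorem 2.** *The following hold for conditionally unbiased single-copy schemes.*

*(i)* ***Shared precision budget.*** *If $|Z-o|$ is uniformly bounded, then*
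$$\frac1F+\frac1B\le12 .$$
*Dither reflection attains equality, with $F=B=1/6$.*

*(ii)* ***Minimax optimality.*** *Every faithful scheme has $B_{\max}\ge1/3$, whatever its rounding probabilities. Dither reflection attains equality.*

*(iii)* ***Approaching rounding to nearest.*** *For $0<p\le1$, the infimum of $B$ over faithful schemes with $F\le(1+p)/12$ lies between $(1+p)/(12p)$ and $3/(2p)$.*

The proof is in Appendix C. By (i), rounding to nearest spends the whole budget on the forward pass, and no scheme with an SR forward pass has a smaller $B$ than reflection. By (iii), the relative increase $p$ in forward error can be made arbitrarily small, at the cost of a backward variance of order exactly $1/p$.

## 5 MAKING THE BACKWARD ERROR INDEPENDENT

Under reflection, the spread of the backward error still depends on $Z$. Muon is nonlinear in the gradient, so its trajectory depends on more than conditional means. We therefore ask which laws of $Y$ can be produced with no dependence on $Z$.

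Call a family $(\mu_o)$ of probability laws on $\mathbb R$ *realizable* if some single-copy scheme has the following property: for every $o$, the value $Z$ is an SR of $o$, the value $Y$ has law $\mu_o$, and $Y$ is independent of $Z$. Let $\iota$ be the piecewise linear function with $\iota(z_j)=j$, so that $|\iota(o)-\iota(o')|$ measures distance in grid cells.

**Theorem 3.**

*(i)* ***Any grid.*** *A family is realizable whenever*
$$\mu_o(A)\le e^{|\iota(o)-\iota(o')|}\mu_{o'}(A)\quad\text{for all }o,o'\text{ and all Borel sets }A. \tag{5}$$

*(ii)* ***Characterization of additive noise.*** *On the grid $\mathbb Z$, the family of laws of $o+N$ is realizable if and only if $N$ has a positive density whose logarithm is 1-Lipschitz. Every such $N$ satisfies $\mathbb P(|N|>r)\ge e^{-r}$ for all $r\ge0$. The standard Laplace law is realizable and attains equality.*

*(iii)* ***Floating point.*** *Suppose the cell containing $o$ has width at most $\epsilon\max(|o|,o_{\min})$, where $o_{\min}>0$ and $\epsilon\le1/9$. Let $N$ have the symmetric, unit-variance density $\frac2\pi(1+y^2)^{-2}$. Then the family of laws of*
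$$o+3\epsilon\max(|o|,o_{\min})\,N \tag{6}$$
*is realizable.*

The proof is in Appendix D. The seed holds an independent sample from $\mu_z$ for each grid point $z$, and the decoder returns the sample attached to $Z$. The encoder inspects the samples of the two neighbours of $o$ and chooses between them. The difficulty is to show that this one binary choice suffices up to the sharp constant in (5). There is little room: at the midpoint of a cell, the key inequality reduces to $16/27\le e^{-1/2}$.

By (ii), Gaussian noise of any variance and all bounded noise are impossible. The least realizable variance is $2$, six times the worst-case variance of reflection.

Part (iii) covers BF16, with $\epsilon=2^{-7}$. Training uses each seed only through the pair $(Z,Y)$. Hence, for any optimizer, including Muon with momentum, this single-copy run has exactly the law of an `O32` run whose FP32 copy is perturbed entrywise as in (6) by i.i.d. noise.

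## 6 CONCLUSION

The output-rounding bias of FA can be removed exactly with no extra stored tensor and no extra matrix product. Subtracting the replayed dither twice does so with optimal average and worst-case error. A larger noise level buys full independence, and we have determined which noise laws allow it.

We have not run training experiments or timed the random-number generation. Our guarantees concern the rounding of $O$. They do not repair the forward rounding of $P$ studied in [1], or the deterministic cast of $\mathrm dS$ studied in [4]. Reflection also adds noise when $O$ is exactly representable, which the proof of Theorem 2(ii) shows to be unavoidable for faithful schemes. Muon can accumulate zero-mean noise diffusively, and accordingly Proposition 2(ii) gives a linear bound instead of a constant one.

## A Related Work

**Numerical errors in FA.** Qiu and Yao [6] locate a BF16 training failure in the correction $D$ and show that recomputing $D$ from $P$ removes it. Persistent error signs are identified as decisive in [1, 7]. The closest work is [3], which formulates correctness on average given the forward pass. In its FP8 experiments, reusing an SR value fails while a fresh SR value trains. It compares three reads: the forward value, the original, and a new rounding. We meet its requirement with a read that needs no access to the original. GProj [4] restores zero row sums of $\mathrm dS$ deterministically, for 4.7% more step time, and also covers the cast of $\mathrm dS$.

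**Dither and shared randomness.** Using two independent roundings to debias a gradient is the double sampling of ZipML [8]. Subtractive dither is classical [9]. One-bit estimation with shared randomness is studied in [10], and BReD [11] replays dither seeds for optimizer states. The decoders in [9–11] control the unconditional error. Channel simulation [12] likewise prescribes the unconditional law of the decoder's output. In our setting the message is itself a rounding that the network consumes, and the guarantee must hold given that message. We know of no earlier treatment of this constraint.

**Borrowed tools.** The identity $\mathbb E[2U-1\mid U>t]=t$ is Myerson's virtual-value identity for a uniform bidder [13]. Theorem 2(i) uses the classical $1/12$ bound for scalar quantizers. Lemma 1 is a known feasibility criterion, the two-bidder form of Border's theorem [14, 15], and we include a proof for completeness. Condition (5) is metric differential privacy [16], and $\mathcal T_t$ in Appendix D is the Laplace trade-off function of [17], up to reflecting its argument.

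## B Proofs for Section 3

### B.1 Proof of Proposition 1

*Proof.* If $o$ is a grid point, then $Z=o$, and (3) adds independent symmetric terms. Otherwise let $o=z_j+th$ lie in a cell of width $h$, and let $U$ be the variable of its run. We round up with probability $t$.

Given $Z=z_j$, the variable $U$ is uniform on $(t,1)$. Hence $Z+h(2U-1)-o=h(2U-1-t)$ is uniform on $(-h(1-t),\,h(1-t))$.

Given $Z=z_{j+1}$, the variable $U$ is uniform on $(0,t)$. Hence $Z+h(2U-1)-o=h(2U-t)$ is uniform on $(-ht,\,ht)$.

A second term in (3), if present, comes from an adjacent run. It is symmetric and independent of $U$, so it preserves conditional symmetry.

The grid $\mathbb Z$ is a single run, so $\mathbb E(Y-o)^2=\frac13\big((1-t)^3+t^3\big)=\frac13-t(1-t)$. The forward error is the Bernoulli variance $t(1-t)$.

For FP32 inputs and BF16 storage, $t$ is a multiple of $2^{-16}$. Take $U$ uniform on $\{(i+\frac12)2^{-16}:0\le i<2^{16}\}$. Then $\mathbb P(U<t)=t$. The law of $U$ is symmetric about $1/2$, and its two conditional laws are symmetric about $(1+t)/2$ and $t/2$. The symmetry argument uses nothing else. □

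### B.2 Proof of Theorem 1

*Proof.* We first show that conditioning on the forward pass keeps the seeds independent. We then use the multilinearity of backpropagation.

**Step 1. Condition on the forward pass.** Fix the past, the parameters, the batch and the dropout masks. Number the attention layers $1,\dots,m$ in execution order, and index all their output entries by $e$. The forward pass is determined by the rounded values $\mathbf z=(z_e)$. The unrounded entry $o_e(\mathbf z)$ depends only on rounded values in earlier layers. By induction over layers,
$$\{\mathbf Z=\mathbf z\}=\bigcap_e\big\{\mathrm{enc}(o_e(\mathbf z),\omega_e)=z_e\big\}.$$
For fixed $\mathbf z$, each event on the right involves one seed. Given $\mathbf Z=\mathbf z$, the seeds are therefore independent, and each is conditioned only on its own event. By Proposition 1, the errors $Y_e-o_e$ are conditionally independent, bounded and symmetric.

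**Step 2. Average the backward pass.** Collect all intermediate gradients and accumulated parameter gradients into one vector, with initial value $s$. Every backward operation is linear in this vector. Its coefficients are fixed by the forward pass, except in the computation of $D$, where they are entries of $Y$. Thus
$$G=A_1(Y^1)A_2(Y^2)\cdots A_m(Y^m)\,s,$$
where each matrix $A_l$ is an affine function of the read $Y^l$ in layer $l$. By Step 1, the factors are conditionally independent with means $A_l(O^l)$. Their product applied to $s$ therefore has conditional mean $G^{\rm O32}$. This proves (i).

**Step 3. Determine the signs.** Let the head lie in layer $l$. Its incoming $\mathrm dO$ is determined by the forward pass and $Y^{l+1},\dots,Y^m$. Condition on these and on the past. By (1), $\gamma_n$ is then a fixed linear function of $Y^l-O^l$, which is symmetric by Step 1. The sign of $\gamma_n$ is therefore fair given all earlier steps, which proves (ii). □

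### B.3 Proof of Proposition 2

*Proof.* Attention is uniform, so $O$ is the mean of the values. All tokens share one key and one input, and the `O32` score gradient sums to zero, so the `O32` gradients vanish. Let $\delta$ be the average of $\langle\nabla\ell(Z),Y-O\rangle$ over the seeds in (i), or over the batch in (ii). Equation (1) gives $G_Q=-\tau\delta\,k\overline x^\top$ and $G_K=-\tau\delta\,q\overline x^\top$. Hence
$$q_{n+1}=q_n+\eta\,\psi_5\!\left(\frac{\tau\delta\|k_n\|}{\tau|\delta|\|k_n\|+\varepsilon_{\rm NS}}\right)\frac{k_n}{\|k_n\|}, \tag{7}$$
with a zero increment if $k_n=0$. The update of $k_n$ exchanges $q$ and $k$.

(i) Conditional unbiasedness gives $\delta=0$. If it fails, then $c=\mathbb E[(Y-o)\mathbf 1\{Z=z\}]\ne0$ for some $o$ and some grid point $z$. Choose values whose first coordinates average to $o$. Let $\ell$ depend only on that coordinate, with derivative $\mathrm{sign}(c)$ at $z$ and zero at all other grid points. Then $\delta=|c|>0$.

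Start from $q_0=k_0\ne0$. By (7), $q_n=k_n$ keeps its direction, and its norm has increments bounded below by a positive constant. The norm thus diverges, so the increments tend to $\eta\psi_5(1)$. This gives $L_n=\|q_n\|^2\sim\psi_5(1)^2\eta^2n^2$.

(ii) By Step 1 of Appendix B.2, $\delta$ is symmetric given the past. The increment in (7) is odd in $\delta$ and has norm at most $1.203\eta$. Thus $q_n$ is a martingale with $\mathbb E\|q_n\|^2\le\|q_0\|^2+1.45\eta^2n$, and likewise for $k_n$. Conclude with $|L_n|\le\frac12(\|q_n\|^2+\|k_n\|^2)$. □

## C Proof of Theorem 2

The values $F=B=1/6$ and $B_{\max}=1/3$ for reflection follow from (4).

### C.1 Proof of Theorem 2(i)

*Proof.* We combine the two reads into one quantizer and bound its error. Suppose $|Z-o|\le C$. For $\alpha\in[0,1]$, put $X=\alpha Z+(1-\alpha)Y$.

**Step 1. Bound the combined error.** Fix the seed. Then $X$ is a function of $Z$, so it takes at most $K=R+2C+1$ values as $o$ ranges over $[0,R]$. A set of length $\lambda$ has second moment at least $\lambda^3/12$ about any point. The level sets of $X$ have total length $R$, so convexity gives
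$$\frac1R\int_0^R(X-o)^2\,\mathrm do\ge\frac{R^2}{12K^2}. \tag{8}$$
Taking $\alpha=1$ shows $F\ge1/12$, which settles the case $B=\infty$.

**Step 2. Use orthogonality.** Conditional unbiasedness gives $\mathbb E[(Z-o)(Y-o)]=0$. Averaging (8) over the seed and letting $R\to\infty$ yields $\alpha^2F+(1-\alpha)^2B\ge1/12$. At $\alpha=B/(F+B)$, this reads $FB/(F+B)\ge1/12$. □

### C.2 Proof of Theorem 2(ii)

*Proof.* We show that the decoder's laws at adjacent grid points must overlap, and then convert this overlap into variance.

**Step 1. Bound conditional means by quantiles.** Let $\xi_j=\mathrm{dec}(j,\omega)-j$. At $o=j$, faithfulness forces $Z=j$, so $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2\le B_{\max}$. Let $g_j$ be the quantile function of $\xi_j$. For $0<u<1$, set
$$I_j(u)=\int_u^1g_j=-\int_0^ug_j\ \ge0.$$
Among events of a given probability, the conditional mean of $\xi_j$ is at most its upper-tail average and at least its lower-tail average. Since $g_j$ is nondecreasing,
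$$\mathbb P(A)\ge1-u\ \Rightarrow\ \mathbb E[\xi_j\mid A]\le\frac{I_j(u)}{1-u},\qquad \mathbb P(A)\ge u\ \Rightarrow\ \mathbb E[\xi_j\mid A]\ge-\frac{I_j(u)}u .$$

**Step 2. Cover a cell.** Fix $u$, and let $o=j+t$ with $t\in[0,1]$. Either $\mathbb P(Z=j)\ge1-u$ or $\mathbb P(Z=j+1)\ge u$. In the first case, $\mathbb E[\xi_j\mid Z=j]=t$ gives $t\le I_j(u)/(1-u)$. In the second, $\mathbb E[\xi_{j+1}\mid Z=j+1]=t-1$ gives $t\ge1-I_{j+1}(u)/u$. These two ranges must cover $[0,1]$, so
$$uI_j(u)+(1-u)I_{j+1}(u)\ge u(1-u).$$

**Step 3. Sum and integrate.** For an integer $R$, summing over $0\le j<R$ gives $\sum_{j=0}^RI_j(u)\ge Ru(1-u)$. By Fubini and Cauchy–Schwarz,
$$\int_0^1I_j(u)\,\mathrm du=\int_0^1\big(u-\tfrac12\big)g_j(u)\,\mathrm du\le\sqrt{B_{\max}/12}.$$
Thus $(R+1)\sqrt{B_{\max}/12}\ge R/6$. Letting $R\to\infty$ gives $B_{\max}\ge1/3$. □

### C.3 Proof of Theorem 2(iii)

*Proof.* The lower bound follows from part (i). For the upper bound, we mix SR with rounding to nearest.

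**Step 1. Define the scheme.** Let $\kappa=(1-p)/p$. Independently for each cell $[j,j+1]$, the seed selects one of two modes.

- With probability $1-p$, round to nearest, and set $\xi_j^+=\frac12$ and $\xi_j^-=-\frac12$.
- With probability $p$, draw a uniform $U$, round up when $U<t$, and set $\xi_j^+=2U-1-\kappa\mathbf 1\{U<\frac12\}$ and $\xi_j^-=2U-1+\kappa\mathbf 1\{U>\frac12\}$.

Decode $j$ as $j+\xi_j^++\xi_{j-1}^-$. Then $F=(1-p)/12+p/6=(1+p)/12$. Direct computation gives $\mathbb E\xi_j^\pm=0$ and
$$\mathbb E(\xi_j^\pm)^2=\frac{1-p}4+p\Big(\frac13+\frac\kappa2+\frac{\kappa^2}2\Big)=\frac1{2p}-\frac14+\frac p{12}\le\frac1{2p}.$$

**Step 2. Check the mean and variance.** Let $o=j+t$. Using $\int_t^1(2u-1-t)\,\mathrm du=0=\int_0^t(2u-t)\,\mathrm du$, we obtain
$$\mathbb E[(\xi_j^+-t)\mathbf 1\{Z=j\}]=(1-p-p\kappa)\big(\tfrac12-t\big)_+=0,$$
$$\mathbb E[(1+\xi_j^--t)\mathbf 1\{Z=j+1\}]=(p\kappa-1+p)\big(t-\tfrac12\big)_+=0.$$
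The other term in the decoder comes from a neighbouring cell. It has mean zero and is independent of the variables of cell $j$. The scheme is therefore conditionally unbiased. Centering does not increase a second moment, so
$$\mathbb E(Y-o)^2\le\mathbb E(\xi_j^+)^2+\mathbb E(\xi_j^-)^2+\frac1{2p}\le\frac3{2p}.\qquad\square$$

## D Proof of Theorem 3

### D.1 Proof of Theorem 3(i)

*Proof.* We reduce the problem to choosing one of two independent samples. We then bound how fast $\mu_o$ can change across a cell, and use this bound to show that a suitable choice exists.

**Step 1. Reduce to a selection rule.** Let the seed contain independent samples $Y_j\sim\mu_{z_j}$ and one further uniform variable for the encoder's random choice. Set $\mathrm{dec}(z_j,\omega)=Y_j$. At a grid point, take $Z=o$.

Otherwise, relabel the cell containing $o$ as $[z_0,z_1]$, and write $\pi_i=\mu_{z_i}$. It suffices to choose an index $J\in\{0,1\}$, after seeing $Y_0$ and $Y_1$, so that
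$$\mathbb P(J=i,\ Y_i\in A)=\nu_i(A),\qquad\text{where }\nu_0=(1-t)\mu_o,\quad\nu_1=t\mu_o. \tag{9}$$
Indeed, $Z=z_J$ and $Y=Y_J$ then have the required product law. We have $\nu_i\le\pi_i$ by (5), because $(1-t)e^t\le1$ and $te^{1-t}\le1$.

**Lemma 1** (Selection criterion)**.** *Let $Y_0\sim\pi_0$ and $Y_1\sim\pi_1$ be independent. Let $\nu_i\le\pi_i$ be measures whose masses sum to one. Suppose that for all Borel sets $A_0,A_1$,*
$$\pi_0(A_0)\,\pi_1(A_1)\le\nu_0(A_0)+\nu_1(A_1). \tag{10}$$
*Then there is a measurable $f:\mathbb R^2\to[0,1]$ such that choosing $J=1$ with probability $f(Y_0,Y_1)$ gives $\mathbb P(J=i,\,Y_i\in A)=\nu_i(A)$ for $i=0,1$ and all Borel $A$.*

The proof is in Appendix E.1.

**Step 2. Compare with the Laplace family.** Let $\Lambda$ be the standard Laplace distribution function, so that $\Lambda'=\min(\Lambda,1-\Lambda)$. Define $\mathcal T_t(a)=\Lambda(\Lambda^{-1}(a)-t)$, with $\mathcal T_t(0)=0$ and $\mathcal T_t(1)=1$.

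Fix a Borel set $A$, and let $\rho(s)=\mu_{z_0+s(z_1-z_0)}(A)$ for $s\in[0,1]$. Applying (5) to $A$ and its complement shows that $\rho$ is Lipschitz, with $|\rho'|\le\min(\rho,1-\rho)$ almost everywhere. If $\rho$ takes the value $0$ or $1$, then it is constant by (5). Otherwise $\Lambda^{-1}\circ\rho$ is 1-Lipschitz. In both cases,
$$\mu_o(A)\ge\mathcal T_t(\pi_0(A)),\qquad\mu_o(A)\ge\mathcal T_{1-t}(\pi_1(A)). \tag{11}$$

**Step 3. Verify the criterion.** We use the following inequality, proved in Appendix E.2.

**Lemma 2** (Laplace product inequality)**.** *For all $a,b\in[0,1]$ and $0<t<1$,*
$$ab\le(1-t)\,\mathcal T_t(a)+t\,\mathcal T_{1-t}(b).$$

Take $a=\pi_0(A_0)$ and $b=\pi_1(A_1)$. Lemma 2 and (11) give (10), so a rule $f$ satisfying (9) exists.

**Step 4. Choose the rule measurably in $o$.** Let $\mathcal K=\{f\in L^2(\pi_0\otimes\pi_1):0\le f\le1\}$ and $Mf=(\mathbb E[f\mid Y_0],\mathbb E[f\mid Y_1])$. Condition (9) reads $Mf=\beta_o$, where $\beta_o=(1-\mathrm d\nu_0/\mathrm d\pi_0,\ \mathrm d\nu_1/\mathrm d\pi_1)$. By (5), $\beta_o$ is continuous in $o$ in the $L^2$ norm.

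For each $k$, the minimizer of $\|f\|^2+k\|Mf-\beta_o\|^2$ over $\mathcal K$ is continuous in $o$, by strong convexity. As $k\to\infty$, it converges in norm to the least-norm solution $f_o\in\mathcal K$ of $Mf=\beta_o$. So $o\mapsto f_o$ is a Borel map into a separable $L^2$ space, and it has a jointly measurable version. □

### D.2 Proof of Theorem 3(ii)

*Proof.* A 1-Lipschitz log-density implies (5), so sufficiency follows from part (i). This includes the Laplace density $\frac12e^{-|y|}$. For necessity, let $\mu$ be the law of a realizable $N$.

**Step 1. Compare shifts of $\mu$.** At $o=0$ we have $Z=0$ almost surely, so $\mathrm{dec}(0,\omega)\sim\mu$. For $|o|<1$, independence gives
$$(1-|o|)\,\mu(A-o)=\mathbb P(Z=0,\ Y\in A)\le\mathbb P(\mathrm{dec}(0,\omega)\in A)=\mu(A).$$
For any real $s$, apply this $n$ times with $o=s/n$ and let $n\to\infty$. We obtain $\mu(A-s)\le e^{|s|}\mu(A)$.

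**Step 2. Produce the density.** Convolve $\mu$ with centred Gaussians of variance tending to zero. The resulting continuous densities satisfy $\varphi_k(y-s)\le e^{|s|}\varphi_k(y)$ for all $y,s$. Integrating $\varphi_k(y+s)\ge e^{-|s|}\varphi_k(y)$ over $s$ gives $\varphi_k\le\frac12$, so the $\varphi_k$ are uniformly Lipschitz. By Arzelà–Ascoli, a subsequence converges locally uniformly. Its limit $\varphi$ is a density of $\mu$ and satisfies the same shift inequality. Hence $\varphi>0$, and $\log\varphi$ is 1-Lipschitz.

**Step 3. Bound the tails.** Let $\sigma(r)=\mathbb P(|N|>r)$. Integrating $\varphi(\pm(r+s))\ge e^{-s}\varphi(\pm r)$ over $s>0$ gives $\sigma(r)\ge\varphi(r)+\varphi(-r)=-\sigma'(r)$. Since $\sigma(0)=1$, we conclude that $\sigma(r)\ge e^{-r}$, which is the Laplace tail. □

### D.3 Proof of Theorem 3(iii)

*Proof.* Let $s(o)=3\epsilon\max(|o|,o_{\min})$ and $r=(y-o)/s(o)$. The law (6) has density $\varphi_o(y)=\frac2{\pi s(o)}(1+r^2)^{-2}$. For each $y$, its logarithm is locally Lipschitz in $o$, and almost everywhere
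$$|\partial_o\log\varphi_o(y)|=\frac1{s(o)}\left|\frac{4r}{1+r^2}-s'(o)\frac{1-3r^2}{1+r^2}\right|\le\frac{2+9\epsilon}{s(o)}\le\frac1{\epsilon\max(|o|,o_{\min})}\le\iota'(o).$$
Integrating in $o$ gives (5), and part (i) applies. □

## E Proofs of Supporting Lemmas

### E.1 Proof of Lemma 1

*Proof.* As $f$ ranges over $0\le f\le1$, the pairs $(\mathbb E[1-f\mid Y_0],\ \mathbb E[f\mid Y_1])$ form a convex, weakly compact subset of $L^2(\pi_0)\times L^2(\pi_1)$. We must show that it contains $(\mathrm d\nu_0/\mathrm d\pi_0,\ \mathrm d\nu_1/\mathrm d\pi_1)$. If it does not, separation gives $g_i\in L^2(\pi_i)$ with
$$\int g_0\,\mathrm d\nu_0+\int g_1\,\mathrm d\nu_1>\sup_f\mathbb E\big[(1-f)g_0(Y_0)+fg_1(Y_1)\big]=\mathbb E\max\{g_0(Y_0),g_1(Y_1)\}. \tag{12}$$
The left side is the mean of the probability law with distribution function $s\mapsto\nu_0(g_0\le s)+\nu_1(g_1\le s)$. The maximum on the right has distribution function $s\mapsto\pi_0(g_0\le s)\,\pi_1(g_1\le s)$. By (10), the latter is nowhere larger than the former. The maximum therefore has at least as large a mean, which contradicts (12). □

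### E.2 Proof of Lemma 2

*Proof.* We remove the affine pieces of $\mathcal T_t$ and reduce what remains to an inequality in $t$ alone.

**Step 1. Reduce to the middle pieces.** Explicitly,
$$\mathcal T_t(a)=\begin{cases}e^{-t}a,&0\le a\le\frac12,\\[2pt] \dfrac{e^{-t}}{4(1-a)},&\frac12\le a\le1-\frac12e^{-t},\\[6pt] 1-e^t(1-a),&1-\frac12e^{-t}\le a\le1.\end{cases}$$
For fixed $b$, both sides of the claimed inequality are affine in $a$ on each outer piece. The same holds in $b$ for fixed $a$. It therefore suffices to treat the cases in which each variable is $0$, is $1$, or lies in its middle piece.

If $a=0$ or $b=0$, the claim is immediate. If $b=1$, the claim is $(1-t)(1-\mathcal T_t(a))\le1-a$. This holds because $\Lambda'\le1-\Lambda$ implies $1-\mathcal T_t(a)\le e^t(1-a)$, and $(1-t)e^t\le1$. The case $a=1$ is symmetric.

**Step 2. Eliminate $a$ and $b$.** When both variables lie in their middle pieces, the weighted arithmetic–geometric mean inequality gives
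$$(1-t)\mathcal T_t(a)+t\,\mathcal T_{1-t}(b)\ge\frac{e^{-2t(1-t)}}{4(1-a)^{1-t}(1-b)^t}.$$
Let $m(s)=\max_{0\le a\le1}a(1-a)^s=s^s/(1+s)^{1+s}$, with $m(0)=1$. Since $a(1-a)^{1-t}\,b(1-b)^t\le m(1-t)\,m(t)$, it remains to prove that
$$H(t):=-2t(1-t)-\log\big(4\,m(t)\,m(1-t)\big)\ge0.$$

**Step 3. Show that $H\ge0$.** The function $H$ is continuous on $[0,1]$ and symmetric about $\frac12$, so $H'(\frac12)=0$. We have $H(0)=0$. We also have $H(\frac12)=\log\frac{27}{16}-\frac12>0$, because $(27/16)^2>2.84>e$.

Put $c(s)=(\log m)''(s)=1/(s(1+s))$. Then
$$H''(t)=4-c(t)-c(1-t).$$
The function $c$ is convex, so $c(t)+c(1-t)$ is convex and symmetric, and hence nonincreasing on $(0,\frac12]$. Thus $H''$ is nondecreasing on that interval, from $-\infty$ to $4/3$. There is therefore a $t_*\in(0,\frac12)$ such that $H$ is concave on $[0,t_*]$ and convex on $[t_*,\frac12]$.

On $[t_*,\frac12]$, convexity and $H'(\frac12)=0$ give $H\ge H(\frac12)>0$. On $[0,t_*]$, concavity gives $H\ge\min\{H(0),H(t_*)\}=0$. Symmetry covers $[\frac12,1]$. □
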